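\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{defin}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bar{x}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{GROWTH AND STABILITY OF ITERATIVE $\ell_1$ MINIMIZATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iterative $\ell_1$ (IL$_1$) algorithm of Yin and Xin decreases a concave
sparse metric by starting from basis pursuit and repeatedly subtracting a linear
term from the $\ell_1$ norm. We determine how much harm these steps can do when
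the signal is not exactly sparse. For every matrix and every metric, the $k$th
iterate has $\ell_1$ norm at most $2^k-1$ times that of the basis pursuit solution.
Under the null space property, its error is $O(2^k)$ times the best $s$-term
approximation error, with no condition on the signal or on the scale of the metric.
A similar bound holds with noise. We find the optimal growth factor for each metric;
it is $2^k-1$ for all the usual non-convex ones. Reweighted $\ell_1$ minimization
has the same objective and the same first iterate, yet for these metrics its second
iterate obeys no such bound. With capped-$\ell_1$ or SCAD, it can lose a factor of
order $n^{1/4}$ even for Gaussian matrices with $n$ columns.
\end{abstract}

\section{Introduction}
Compressed sensing (CS) seeks a nearly sparse vector $\bx\in\R^n$ from measurements
$b=A\bx$, where $A\in\R^{m\times n}$ and $m<n$. The standard method is basis pursuit,
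\begin{equation}\label{BP}
\min_{x\in\R^n}\|x\|_1\quad\mbox{s.t.}\quad Ax=b.
\end{equation}
Much of its value lies in its stability. Under a null space condition, its $\ell_1$
error for \emph{every} $\bx$ is at most a constant times $\sigma_s(\bx)$, the
$\ell_1$ distance from $\bx$ to the $s$-sparse vectors \cite{CDD,FR}.

Non-convex CS replaces the $\ell_1$ norm by a metric $P(x)=\sum_i p(|x_i|)$.
As in \cite{YX}, we assume that
\begin{itemize}
\item $p$ is concave, non-decreasing and continuous on $[0,\infty)$;
\item $0<p'(0+)<\infty$.
\end{itemize}
We normalize $p(0)=0$ and $p'(0+)=1$, and exclude $p(t)=t$. Write $w(t)=p'(t)$,
with $w(0)=1$ and any fixed supergradient at a kink. Yin and Xin \cite{YX} applied
the difference of convex functions algorithm (DCA) to $P$ and obtained the
IL$_1$ scheme: $x^{(0)}=0$ and
\begin{equation}\label{IL1}
\begin{aligned}
y^{(k)}&=\sgn(x^{(k)})\circ\big(\ones-w(|x^{(k)}|)\big),\\
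x^{(k+1)}&\in\arg\min_x\ \|x\|_1-\ip{y^{(k)}}{x}\quad\mbox{s.t.}\quad Ax=b.
\end{aligned}
\end{equation}
Its better known relative is reweighted $\ell_1$ minimization (IRL$_1$)
\cite{CWB,ZL}: $z^{(0)}=0$ and
\begin{equation}\label{IRL1}
z^{(k+1)}\in\arg\min_z\ \sum_i w(|z_i^{(k)}|)\,|z_i|\quad\mbox{s.t.}\quad Az=b.
\end{equation}
Both are instances of DCA \cite{LPLV}, both begin with (\ref{BP}), and both
decrease $P$ thereafter.

It is proved in \cite{YX} that if basis pursuit recovers all signals on a given
support, then IL$_1$ does too, however ill-conditioned $A$ may be. This concerns
exact recovery only. For a signal with a tail, the later steps reward spurious
entries along with correct ones. We are led to ask: \emph{does IL$_1$ also inherit
the stability of basis pursuit, and by how much can $k$ steps enlarge the error?}

The stability results known to us do not answer this. Those of \cite{SCY,ZX} concern
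global minimizers, which the iteration need not find. The closest work on iterates
treats IRL$_1$. Needell \cite{Nee} bounds its error when the $s$ leading entries of
$\bx$ all exceed a multiple of the tail and the noise. The theory of multi-stage
convex relaxation \cite{Zha,ZZ} ties the scale of the metric to the noise level,
and the bounds for stationary points in \cite{LW} restrict its concavity. For IRL$_1$
some such restriction is unavoidable, as we shall see. For $k$ steps of IL$_1$ none
is needed.

The answer depends on $p$ through a single number. Put
\begin{equation}\label{Gamma}
\gamma=1-\lim_{t\to\infty}w(t)\in(0,1],\qquad
\Gamma_k=\frac{1-(\gamma/2)^k}{1-\gamma+(\gamma/2)^k}.
\end{equation}
Capped-$\ell_1$, transformed-$\ell_1$, SCAD, smoothed log and smoothed $\ell_q$ all
have $\gamma=1$, and then $\Gamma_k=2^k-1$. We prove that
$$
\|x^{(k)}\|_1\le\Gamma_k\|x^{(1)}\|_1,\qquad
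\|x^{(k)}-\bx\|_1\le(1+\Gamma_k)\Big(\frac{1+\rho}{1-\rho}\Big)^4\sigma_s(\bx).
$$
The first bound holds for every matrix, and the second for every matrix with null
space constant $\rho<1$. For each $p$ and $k\ge2$, the factors $\Gamma_k$ and
$1+\Gamma_k$ are optimal. The growth factor of IRL$_1$ is $1/(1-\gamma)$ from the
second step on, so it is infinite for all five metrics above; see Table~\ref{tab}.
The difference comes from signs. Once an entry is large, IRL$_1$ lets it change
sign cheaply, whereas IL$_1$ does not. We borrow the term growth factor from
Gaussian elimination, where a similar doubling occurs \cite{Wil}.

\begin{table}[htbp]
\caption{Supremum over $A$ and $b$ of the ratio between the $\ell_1$ norms of the
$k$th and the first iterate}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
scheme & $k=2$ & $k=3$ & any $k\ge2$ & $k\to\infty$\\
\midrule
IL$_1$, $\gamma=1$ & $3$ & $7$ & $2^k-1$ & $\infty$\\
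IRL$_1$, $\gamma=1$ & $\infty$ & $\infty$ & $\infty$ & $\infty$\\
IL$_1$, $\gamma=1/2$ & $5/3$ & $21/11$ & $2(4^k-1)/(4^k+2)$ & $2$\\
IRL$_1$, $\gamma=1/2$ & $2$ & $2$ & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

Section 2 recalls the null space property and the descent of DCA. In section 3 we
bound the growth of the iterates, and in section 4 we prove the recovery results.
Section 5 shows that the factors are sharp and compares IL$_1$ with IRL$_1$, first
on constructed matrices and then on Gaussian ones. Section 6 concludes.

\bigskip
{\bf Notations.} The symbol $\circ$ is the entry-wise product, and $\ones$ is the
all-ones vector. Scalar functions act entry-wise, with $\sgn(0)=0$. The vector
$x_T$ is the restriction of $x$ to $T$, padded with zeros when needed. We set
$\alpha=\gamma/2$ and $\beta_k=\sum_{j=1}^{k-1}\alpha^j<1$. Then
\begin{equation}\label{id}
\alpha^k+\beta_k=\alpha(1+\beta_k),\quad
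\alpha^k+(1-\gamma)\beta_k=\alpha(1-\beta_k),\quad
\Gamma_k=\frac{1+\beta_k}{1-\beta_k}\le2^k-1.
\end{equation}

\section{Preliminaries}
\begin{defin}
Let $0<\rho<1$ and $\nu>0$, and consider the condition
\begin{equation}\label{NSP}
\|h_T\|_1\le\rho\|h_{T^c}\|_1+\nu\|Ah\|_2\quad\mbox{for all }|T|\le s.
\end{equation}
The matrix $A$ has the null space property NSP$(s,\rho)$ if (\ref{NSP}) holds for
all $h\in\Ker(A)$. It has NSP$(s,\rho,\nu)$ if (\ref{NSP}) holds for all $h\in\R^n$.
We write $K=\frac{1+\rho}{1-\rho}$.
\end{defin}

Under NSP$(s,\rho)$, the error of basis pursuit is at most $2K\sigma_s(\bx)$
\cite[Theorem 4.12]{FR}.

\begin{defin}
The restricted isometry (RIP) constant $\delta_s$ of $A$ is the least number such
that $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta_s\|x\|_2^2$ for all $s$-sparse $x$.
\end{defin}

By concavity, $w(t)$ and $p(t)/t$ are non-increasing, $w(0+)=1$, and
$tw(t)\le p(t)\le t$. Moreover, $P$ satisfies the triangle inequality. The next fact
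is a quantitative form of an observation of Gribonval and Nielsen \cite{GN}.

\begin{prop}\label{transfer}
If $h$ satisfies (\ref{NSP}), then $P(h_T)\le\rho P(h_{T^c})+\nu\|Ah\|_2$ for all
$|T|\le s$.
\end{prop}

\begin{proof}
We may assume that $h\ne0$ and that $T$ indexes the $s$ largest entries of $|h|$.
Let $c\le1$ be the maximum of $p(|h_i|)/|h_i|$ over the non-zero entries in $T$.
Then $P(h_T)\le c\|h_T\|_1$ and $P(h_{T^c})\ge c\|h_{T^c}\|_1$. Now multiply
(\ref{NSP}) by $c$.
\end{proof}

For noisy data we use the regularized scheme of \cite{YX}, again with $x^{(0)}=0$:
\begin{equation}\label{reg}
x^{(k+1)}\in\arg\min_x\ L(x)+\|x\|_1-\ip{y^{(k)}}{x},\qquad
L(x)=\frac1{2\lambda}\|Ax-b\|_2^2.
\end{equation}
Every subproblem is a linear or convex quadratic program with non-negative objective,
so a minimizer exists. Our upper bounds hold for every choice of minimizers.

Let $f_l(x)=\|x\|_1-\ip{y^{(l)}}{x}$. We have
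$f_l(x)\ge\sum_iw(|x_i^{(l)}|)|x_i|$, with equality at $x^{(l)}$. Concavity then gives
$P(x)-P(x^{(l)})\le f_l(x)-f_l(x^{(l)})$. Hence, for $l\ge1$, $P(x^{(l)})$ is
non-increasing along (\ref{IL1}), and $(L+P)(x^{(l)})$ is non-increasing along
(\ref{reg}). We call this \emph{descent}.

The optimality condition at step $l\ge1$ provides a subgradient $\xi^{(l)}$ of
$\|\cdot\|_1$ at $x^{(l)}$ such that
$$
v^{(l)}:=\xi^{(l)}-y^{(l-1)}
$$
is orthogonal to $\Ker(A)$ for (\ref{IL1}), and equals $-\nabla L(x^{(l)})$ for
(\ref{reg}). Since $y^{(l)}=r\circ\xi^{(l)}$ for some $r\in[0,2\alpha]^n$, we have
\begin{equation}\label{key}
\|\alpha\xi^{(l)}-y^{(l)}\|_\infty\le\alpha.
\end{equation}

\section{Growth of the iterates}
A single subproblem need not control the size of its solution, because $f_l$ can
vanish on a whole cone. The control comes from combining the optimality conditions
of all the steps taken so far.

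\begin{prop}\label{cert}
For (\ref{IL1}), the vector $u=\sum_{l=1}^k\alpha^{k-l}v^{(l)}$ is orthogonal to
$\Ker(A)$ and satisfies $\|u-\xi^{(k)}\|_\infty\le\beta_k$.
\end{prop}

\begin{proof}
Each $v^{(l)}$ is orthogonal to $\Ker(A)$. Since $y^{(0)}=0$, regrouping gives
$$
u=\xi^{(k)}+\sum_{l=1}^{k-1}\alpha^{k-l-1}\big(\alpha\xi^{(l)}-y^{(l)}\big),
$$
and the bound follows from (\ref{key}).
\end{proof}

\begin{thm}[Growth factor]\label{growth}
For any $A$ and $\bx$, the iterates of (\ref{IL1}) satisfy
$\|x^{(k)}\|_1\le\Gamma_k\|x^{(1)}\|_1$. More generally, if
$\sgn(x_i)\in\{0,\sgn(x_i^{(k)})\}$ for all $i$, then
$$
\|x\|_1\le\Gamma_k\|x+h\|_1,\quad\forall h\in\Ker(A).
$$
\end{thm}

\begin{proof}
Such an $x$ has $\ip{\xi^{(k)}}{x}=\|x\|_1$. By Proposition \ref{cert},
$$
(1-\beta_k)\|x\|_1\le\ip{u}{x}=\ip{u}{x+h}\le(1+\beta_k)\|x+h\|_1.
$$
For the first claim, take $x=x^{(k)}$ and $h=x^{(1)}-x^{(k)}$.
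\end{proof}

{\bf Extensions.} The proof uses only (\ref{key}) and the fact that the feasible set
is affine. Taking $\alpha=1/2$, we see that the factor $2^k-1$ remains valid if the
metric is changed arbitrarily at each step. It also holds for constrained
DCA-$\ell_{1-2}$ \cite{YLHX}, where $y^{(l)}=x^{(l)}/\|x^{(l)}\|_2$. Finally, it
holds for $\|Dx^{(k)}\|_1$ when $P(Dx)$ is minimized subject to $Ax=b$, as in total
variation reconstruction, since $Dx$ ranges over an affine space.

\begin{rmk}
Theorem \ref{growth} also limits what $k$ steps can gain. Suppose that every $\bx$
supported on $T$ is reached at step $k$, with metrics that may depend on $\bx$.
Taking $\bx=h_T$ gives $\|h_T\|_1\le(2^k-1)\|h_{T^c}\|_1$ for all $h\in\Ker(A)$.
This is a partial converse to the support-wise recovery theorem of \cite{YX}.
\end{rmk}

\section{Recovery results}
We now show that only the tail of the signal is subject to this growth. As in convex
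regularization theory \cite{BO}, we work with the Bregman distances
$$
B_l(x)=\|x\|_1-\ip{\xi^{(l)}}{x}\ge0,\qquad B_l(x^{(l)})=0.
$$
Since $f_l=B_{l+1}+\ip{v^{(l+1)}}{\cdot}$, we have
\begin{equation}\label{next}
f_l(x)-f_l(x^{(l+1)})=B_{l+1}(x)+\ip{v^{(l+1)}}{x-x^{(l+1)}}.
\end{equation}
The next inequality relates $f_l$ to $B_l$. Its error terms are measured in $P$,
so descent will bound them uniformly in $l$.

\begin{prop}\label{back}
For either (\ref{IL1}) or (\ref{reg}), any $l\ge1$, any $x\in\R^n$ and any index
set $T$,
$$
\alpha B_l(x)\le f_l(x)-f_l(x^{(l)})+P\big((x-x^{(l)})_T\big)+P(x^{(l)}_{T^c})
-(1-\gamma)\|x_{T^c}\|_1.
$$
\end{prop}

\begin{proof}
Write $f_l(x)-\alpha B_l(x)=\sum_ig_i(x_i)$. By (\ref{key}),
$$
g_i(t)=(1-\alpha)|t|+(\alpha\xi_i^{(l)}-y_i^{(l)})\,t\ge(1-\gamma)|t|\ge0.
$$
Put $a=x_i^{(l)}$. If $ta>0$, then $g_i(t)=w(|a|)|t|$. In particular
$g_i(a)=w(|a|)|a|\le p(|a|)$, which also holds for $a=0$. Thus
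\begin{equation}\label{off}
g_i(a)-g_i(t)\le p(|a|)-(1-\gamma)|t|.
\end{equation}
Next let $d=\min\{|a|,|a-t|\}$.

{\bf Case 1.} If $ta>0$, then $g_i(a)-g_i(t)=w(|a|)(|a|-|t|)\le w(|a|)d$.

{\bf Case 2.} If $ta\le0$, then $d=|a|$ and $g_i(a)-g_i(t)\le g_i(a)=w(|a|)d$.

\noindent As $w(|a|)d\le w(d)d\le p(d)$, both cases give
\begin{equation}\label{on}
g_i(a)-g_i(t)\le p(|a-t|).
\end{equation}
Finally,
$\alpha B_l(x)=f_l(x)-f_l(x^{(l)})+\sum_i\big(g_i(x_i^{(l)})-g_i(x_i)\big)$.
Apply (\ref{on}) on $T$ and (\ref{off}) on $T^c$.
\end{proof}

\begin{thm}[Stable recovery]\label{stable}
Let $A$ have NSP$(s,\rho)$. For every $\bx\in\R^n$ and $k\ge1$, the iterates of
(\ref{IL1}) satisfy
$$
\|x^{(k)}-\bx\|_1\le(1+\Gamma_k)K^4\sigma_s(\bx)\le2^kK^4\sigma_s(\bx).
$$
\end{thm}

\begin{proof}
Let $T$ index the $s$ largest entries of $|\bx|$, and let $\tau=\sigma_s(\bx)$.
Every feasible $x$ has $\|(x-\bx)_T\|_1\le\rho(\|x_{T^c}\|_1+\tau)$. Therefore
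\begin{align}
\|x\|_1-\|\bx\|_1&\ge(1-\rho)\|x_{T^c}\|_1-(1+\rho)\tau,\label{low}\\
\|x-\bx\|_1&\le(1+\rho)(\|x_{T^c}\|_1+\tau).\label{err}
\end{align}
Set $\pi_l=P(x^{(l)}_{T^c})$. Since $\|x^{(1)}\|_1\le\|\bx\|_1$, (\ref{low}) gives
$\pi_1\le\|x^{(1)}_{T^c}\|_1\le K\tau$. By descent and Proposition \ref{transfer},
$$
\pi_l\le\pi_1+P\big((x^{(1)}-x^{(l)})_T\big)\le\pi_1+\rho(\pi_1+\pi_l).
$$
Hence $\pi_l\le K^2\tau$ for all $l\ge1$.

Now fix $x=x^{(k)}$, $t=\|x_{T^c}\|_1$ and $\Delta=K^3\tau$. Using Proposition
\ref{transfer} again,
$$
P\big((x-x^{(l)})_T\big)+\pi_l\le(1+2\rho)K^2\tau\le\Delta.
$$
The inner product in (\ref{next}) vanishes, and $f_l(x^{(l+1)})\le f_l(x^{(l)})$.
So Proposition \ref{back} yields
\begin{equation}\label{rec}
\alpha B_l(x)\le B_{l+1}(x)+\Delta-(1-\gamma)t,\quad1\le l<k.
\end{equation}
Also $\xi^{(1)}=v^{(1)}$ is orthogonal to $\Ker(A)$, so
$\ip{\xi^{(1)}}{x}\le\|\bx\|_1$. By (\ref{low}),
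\begin{equation}\label{start}
B_1(x)\ge(1-\rho)t-\Delta.
\end{equation}
Multiply (\ref{rec}) by $\alpha^{k-l}$ and sum over $l$. As $B_k(x)=0$, we obtain
$\alpha^kB_1(x)\le\beta_k(\Delta-(1-\gamma)t)$. Together with (\ref{start}), this
implies
$$
(1-\rho)\big(\alpha^k+(1-\gamma)\beta_k\big)t\le(\alpha^k+\beta_k)\Delta.
$$
By (\ref{id}), this reads
\begin{equation}\label{tail}
(1-\rho)t\le\Gamma_k\Delta.
\end{equation}
Substituting into (\ref{err}) finishes the proof.
\end{proof}

\begin{thm}[Recovery from noisy data]\label{noisy}
Let $A$ have NSP$(s,\rho,\nu)$ and let $b=A\bx+e$. For all $\bx$, $e$, $\lambda>0$
and $k\ge1$, the iterates of (\ref{reg}) satisfy
$$
\|x^{(k)}-\bx\|_1\le C\,\Gamma_kE,\qquad
E=\sigma_s(\bx)+\nu^2\lambda+\frac{\|e\|_2^2}{\lambda},
$$
where $C$ depends only on $\rho$. In particular, $\lambda=\|e\|_2/\nu$ gives
$E=\sigma_s(\bx)+2\nu\|e\|_2$.
\end{thm}

\begin{proof}
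Keep $T$ and $\pi_l$ as above and put $L_l=L(x^{(l)})$. The letter $C$ denotes
constants depending only on $\rho$. From
$\nu\|Ax-b\|_2\le\frac12L(x)+\nu^2\lambda$ we get
\begin{equation}\label{amgm}
\nu\|A(x-x')\|_2\le\tfrac12L(x)+\tfrac12L(x')+2\nu^2\lambda.
\end{equation}
Thus every $x\in\R^n$ satisfies
\begin{align}
\|(x-\bx)_T\|_1&\le\rho\|x_{T^c}\|_1+\tfrac12L(x)+2E,\label{head2}\\
\|x\|_1-\|\bx\|_1&\ge(1-\rho)\|x_{T^c}\|_1-\tfrac12L(x)-3E.\label{low2}
\end{align}
Since $L_1+\|x^{(1)}\|_1\le L(\bx)+\|\bx\|_1$, (\ref{low2}) gives
$\frac12L_1+(1-\rho)\pi_1\le4E$. By descent, Proposition \ref{transfer} and
(\ref{amgm}),
$$
L_l+\pi_l\le L_1+\pi_1+\rho(\pi_1+\pi_l)+\tfrac12(L_1+L_l)+2E.
$$
Hence $L_l+\pi_l\le CE$ for all $l\ge1$.

Fix $x=x^{(k)}$ and $t=\|x_{T^c}\|_1$. Proposition \ref{transfer} and (\ref{amgm})
give $P((x-x^{(l)})_T)\le CE$. Optimality gives
$f_l(x^{(l+1)})-f_l(x^{(l)})\le L_l\le CE$. If $x'$ is $\bx$ or any $x^{(j)}$ with
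$j\ge1$, then
$$
|\ip{v^{(l)}}{x-x'}|\le2\sqrt{L_l}\,\big(\sqrt{L(x)}+\sqrt{L(x')}\big)\le CE.
$$
With these estimates, (\ref{next}) and Proposition \ref{back} give (\ref{rec}) with
$\Delta=CE$. They also give $B_1(x)\ge\|x\|_1-\|\bx\|_1-CE$, so (\ref{start})
follows from (\ref{low2}) after enlarging $C$. Thus (\ref{tail}) holds, and
(\ref{head2}) completes the proof.
\end{proof}

\begin{rmk}
The first iterate does not depend on the normalized metric. Both theorems therefore
allow the metric to be chosen after seeing $x^{(1)}$, as the smoothing parameter is
in \cite{YX}.
\end{rmk}

\begin{rmk}
Growth can occur only if the tail is large on the scale of $p$. Suppose
$p(t_0)\ge t_0/2$ and $K^2\sigma_s(\bx)<p(t_0)$. Then $\pi_k\le K^2\sigma_s(\bx)$
forces $|x_i^{(k)}|<t_0$ on $T^c$, so $\|x^{(k)}_{T^c}\|_1\le2\pi_k$. The error of
(\ref{IL1}) is then at most $3K^3\sigma_s(\bx)$ for all $k$. This argument uses only
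descent and applies to IRL$_1$ as well. Theorem \ref{stable} removes the condition
on the tail.
\end{rmk}

\section{Worst-case examples}
In each example below, basis pursuit returns $\bx$ exactly, so the whole error is
created by the later steps. Since $\sigma_s(\bx)\le\|\bx\|_1$, a lower bound
relative to $\|\bx\|_1$ is also one relative to $\sigma_s(\bx)$.

\subsection{Matrices with small RIP constant}
We first reduce to a low-dimensional model. Label each coordinate of $\R^d$ as
\emph{heavy} or \emph{light}. Put $W_j(X)=1-\gamma$ if $j$ is heavy and $X_j\ne0$,
and $W_j(X)=1$ otherwise. A \emph{model run} is the iteration (\ref{IL1}) or
(\ref{IRL1}) on an affine space $\bar X+V\subseteq\R^d$, with $W_j(X)$ in place of
$w(|x_j|)$. Call the run \emph{regular} if every subproblem has a unique solution
and the iterates are eventually constant.

For an integer $N$, let the linear map $J$ split each heavy coordinate into $N$
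equal parts and each light coordinate into $N^3$ equal parts. Then $J$ preserves the
$\ell_1$ norm. Let $A$ have orthonormal rows and kernel $JV$, and let
$\bx=N^2J\bar X$.

\begin{prop}\label{lift}
Fix $s$, $\rho$ and a regular model run $X^{(l)}$. For all large $N$, the matrix $A$
has NSP$(s,\rho)$ and $\delta_s\le\rho$, and the corresponding iterates for
$(A,\bx,p)$ are unique and equal to $N^2JX^{(l)}$.
\end{prop}

\begin{proof}
A kernel vector $h$ is constant on blocks of size at least $N$, so
$\|h_T\|_1\le\frac sN\|h\|_1$ for $|T|\le s$. For the same reason, the projection of
an $s$-sparse $x$ onto the kernel has squared norm at most $\frac sN\|x\|_2^2$.
This proves the claims on $A$.

Suppose the current iterate is $N^2JX^{(l)}$. Up to the factor $N^2$, the next
subproblem is the model subproblem with weights $w(N|X_j^{(l)}|)$ on heavy
coordinates and $w(|X_j^{(l)}|/N)$ on light ones. These tend to $W_j(X^{(l)})$.
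A convex piecewise linear function with a unique minimizer grows at least linearly
away from it. Adding a function with small enough Lipschitz constant therefore leaves
the minimizer unchanged. Only finitely many distinct subproblems occur, so the
claim follows by induction.
\end{proof}

\begin{thm}[Sharpness]\label{sharp}
Fix $p$, $k\ge2$, $s$, $\rho$ and $\eps>0$. There are a matrix $A$ with
NSP$(s,\rho)$ and $\delta_s\le\rho$, and a signal $\bx\ne0$, for which the IL$_1$
iterates are unique, $x^{(1)}=\bx$, $x^{(l)}=x^{(k)}$ for $l\ge k$, and
$$
\|x^{(k)}\|_1\ge(\Gamma_k-\eps)\|\bx\|_1,\qquad
\|x^{(k)}-\bx\|_1\ge(1+\Gamma_k-\eps)\|\bx\|_1.
$$
\end{thm}

\begin{proof}
Take heavy basis vectors $a_1,\dots,a_{k-1}$ and light ones $c_1,\dots,c_k$, and set
$a_k=0$. For small $\eta,\delta>0$, put $\kappa_l=1-l\eta$ and
$$
X^{(l)}=\frac{\kappa_l}{1-\beta_l}\Big(\sum_{i<l}\alpha^{i-1}a_i+\alpha^{l-1}c_l\Big)
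+\delta a_l,\quad1\le l\le k.
$$
Let $\bar X=X^{(1)}$, and let the feasible set be the affine hull of these points.
We show that the model IL$_1$ run visits them in order.

Fix $j\le k$. If the preceding iterate is $X^{(j-1)}$, with $X^{(0)}=0$, then the
linear term at step $j$ is $Y=\gamma\sum_{i<j}a_i$. Define a vector $v$ by
$\ip{v}{c_j}=1$ and, for $i<k$,
$$
\ip{v}{a_i}=\begin{cases}1-\gamma&\mbox{if }i<j,\\1&\mbox{if }i=j,\\
-1&\mbox{if }i>j.\end{cases}
$$
For $l\ne j$, determine $\ip{v}{c_l}$ from $\ip{v}{X^{(l)}}=\ip{v}{X^{(j)}}$.
We claim that $|\ip{v}{c_l}|<1$.

First set $\delta=0$ in these equations. By (\ref{id}),
$(1-\gamma)\sum_{i<j}\alpha^{i-1}+\alpha^{j-1}=1-\beta_j$, so
$\ip{v}{X^{(j)}}=\kappa_j$. The same identity, together with
$\beta_l=\beta_j+\sum_{i=j}^{l-1}\alpha^i$ when $l>j$, shows that the choice
$\ip{v}{c_l}=\sgn(j-l)$ would give $\ip{v}{X^{(l)}}=\kappa_l$. Hence
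$$
\ip{v}{c_l}=\sgn(j-l)-\frac{(1-\beta_l)(j-l)\eta}{\kappa_l\alpha^{l-1}},
$$
which lies in $(-1,1)$ for small $\eta$. With $\eta$ fixed, the claim persists for
small $\delta>0$ by continuity.

Thus $\xi=v+Y$ has $\|\xi\|_\infty\le1$ and equals $1$ on the support of
$X^{(j)}\ge0$. Since $\ip{v}{\cdot}$ is constant on the feasible set, step $j$
minimizes $\|X\|_1-\ip{\xi}{X}$. This function vanishes at $X^{(j)}$, and it is
positive if some coordinate $c_l$ with $l\ne j$ is non-zero. The coordinate $c_l$
occurs only in $X^{(l)}$, so $X^{(j)}$ is the unique minimizer.

Step $k+1$ has the same linear term as step $k$, so the run is regular. As
$\eta,\delta\to0$, we have $\|X^{(1)}\|_1\to1$, $\|X^{(k)}\|_1\to\Gamma_k$ and
$\|X^{(k)}-X^{(1)}\|_1\to1+\Gamma_k$. Apply Proposition \ref{lift}.
\end{proof}

By Theorems \ref{stable} and \ref{sharp}, IL$_1$ has a stability constant depending
only on $p$ and $\rho$, valid for all iterations, if and only if $\gamma<1$.
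We next show that IRL$_1$ can reach in one step the worst case that IL$_1$ only
approaches as $k\to\infty$.

\begin{thm}[Instability of reweighting]\label{sep}
Fix $p$, $s$, $\rho$, $\eps>0$ and $\Gamma_2<M<1/(1-\gamma)$, where $1/0=\infty$.
There are a matrix $A$ with NSP$(s,\rho)$ and $\delta_s\le\rho$, and a signal
$\bx\ne0$, for which both schemes have unique iterates, $x^{(1)}=z^{(1)}=\bx$, and
$$
\|z^{(k)}\|_1\ge(M-\eps)\|\bx\|_1,\qquad\|x^{(k)}-\bx\|_1\le\eps\|\bx\|_1,
\quad\forall k\ge2.
$$
\end{thm}

\begin{proof}
Write $M=2\mu+1$. The condition $M>\Gamma_2$ means $\gamma(\mu+1)<2\mu$. In $\R^4$,
let the first two coordinates be heavy and the others light. For small $\delta>0$,
consider the line $\bar X+tH$ with
$$
\bar X=(\delta,\delta,1,0),\qquad H=(\mu+1,-\mu,-1,\delta).
$$
The function $t\mapsto\|\bar X+tH\|_1$ has slope $-\delta$ just left of $0$, slope
$\delta$ on $(0,\delta/\mu)$, and slope $2\mu+\delta$ on $(\delta/\mu,1)$. So the
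first iterate is at $t=0$.

The next IRL$_1$ objective is $|1-t|$ plus a function with Lipschitz constant at most
$(1-\gamma)M+\delta<1$. Its unique minimizer is $t=1$, where the weights are unchanged.
The run stays there, and $\|\bar X+H\|_1\to M$ as $\delta\to0$.

For IL$_1$, the linear term subtracts slope $\gamma$ if the preceding iterate is at
$t=0$. It subtracts slope $\gamma(\mu+1)$ if that iterate is at $t=\delta/\mu$,
where the second coordinate vanishes. Both numbers lie in $(\delta,2\mu+\delta)$.
So the run moves to $t=\delta/\mu$ and stays there, at distance $O(\delta)$ from
$\bar X$. Apply Proposition \ref{lift} to both runs.
\end{proof}

Since all weights lie in $[1-\gamma,1]$, we always have
$(1-\gamma)\|z^{(k)}\|_1\le\|z^{(1)}\|_1$. This completes Table \ref{tab}.

\subsection{Gaussian matrices}
The two schemes also differ on the standard random ensemble. Fix $0<\delta<1/2$ and
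let $\delta n\le m\le(1-\delta)n$. We write w.h.p.\ for ``with probability tending to
$1$ as $n\to\infty$''. A matrix with i.i.d.\ $\mathcal N(0,1)$ entries has
NSP$(s,1/2)$ w.h.p.\ for $s\le c(\delta)n$ \cite[Chapter 9]{FR}. By Theorem
\ref{stable}, IL$_1$ then satisfies $\|x^{(2)}-\bx\|_1\le324\,\sigma_s(\bx)$ for all
$\bx$.

\begin{thm}[Gaussian instability of reweighting]\label{gauss}
Suppose that $p$ is eventually constant, as are capped-$\ell_1$ and SCAD. There is
$c=c(\delta,p)>0$ such that w.h.p.\ the following holds. Some $\bx\ne0$ is uniquely
recovered by basis pursuit, while every second iterate of IRL$_1$ satisfies
$$
\|z^{(2)}-\bx\|_1\ge c\,n^{1/4}\|\bx\|_1.
$$
\end{thm}

The signal will copy many small entries of a kernel vector $u$. Cancelling those
entries is cheap for IRL$_1$, but it requires a step as long as $u$.

\begin{proof}
The iterations depend on $A$ only through its kernel, which is a uniformly
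distributed subspace of dimension $d=n-m$. We may therefore take $\Ker(A)$ to be the
range of a standard Gaussian matrix $G\in\R^{n\times d}$. Below, $G_\Omega$ is the
submatrix with rows in $\Omega$, and $c_0,c_1,c_2,C$ depend only on $\delta$.

By Kashin's theorem \cite{Kas} (see \cite[Chapter 10]{FR}), w.h.p.\ the ratio
$\|h\|_1/(\sqrt n\|h\|_2)$ is bounded below on this subspace by a positive constant.
Also, w.h.p.\ the least singular value of $G$ is at least $(\sqrt n-\sqrt d)/2$
\cite[Chapter 9]{FR}. Thus w.h.p.
\begin{equation}\label{kashin}
\|Ga\|_1\ge c_0n\|a\|_2,\quad\forall a\in\R^d.
\end{equation}

{\bf Step 1. A recoverable sign pattern.} Let $e\sim\mathcal N(0,I_n)$ be independent
of $G$. For a set $\Omega$ of size $d$ and $\chi\in\{\pm1\}^{\Omega^c}$, define
$$
\hat a=-G_\Omega^{-1}e_\Omega,\qquad r=(e+G\hat a)_{\Omega^c},\qquad
v_{\Omega^c}=\chi,\qquad v_\Omega=-G_\Omega^{-\T}G_{\Omega^c}^\T\chi.
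$$
Then $G^\T v=0$. Almost surely, exactly one pair $(\Omega,\chi)$ satisfies
\begin{equation}\label{lad}
\sgn(r)=\chi,\qquad\|v_\Omega\|_\infty<1.
\end{equation}
Indeed, almost surely every $G_\Omega$ is invertible, no entry of any $r$ is zero,
and no entry of any $v_\Omega$ is $\pm1$. Then (\ref{lad}) is the optimality condition
for a basic solution of $\min_a\|e+Ga\|_1$, and it implies uniqueness (cf.\
\cite{KB}). For this pair, the certificate $v$ and the invertibility of $G_\Omega$
show that basis pursuit uniquely recovers every vector with support $\Omega^c$ and
signs $\chi$.

W.h.p.\ $\|e\|_1\le n$, so $\|r\|_1\le n$ and $\|G\hat a\|_1\le2n$. Hence w.h.p.
\begin{equation}\label{good}
\|r\|_1\le n,\quad\|\hat a\|_2\le2/c_0,\quad
\mbox{each row of $G_\Omega$ has norm at most }2\sqrt n.
\end{equation}

{\bf Step 2. Conditioning.} For a fixed pair $(\Omega,\chi)$, both (\ref{lad}) and
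(\ref{good}) are determined by $G_\Omega$, $e_\Omega$, $r$ and
$G_{\Omega^c}^\T\chi$. We condition on these data and assume (\ref{lad}) and
(\ref{good}). All estimates below are uniform in the data. Changing the signs of
coordinates, we may take $\chi=\ones$.

Given $G_\Omega$, $e_\Omega$ and $r$, the rows of $G_{\Omega^c}$ are independent
Gaussian vectors with means $r_i\hat a/(1+\|\hat a\|_2^2)$ and covariance
$\Sigma=(I_d+\hat a\hat a^\T)^{-1}$. Their sum is independent of their deviations
from their average. So under the full conditioning we may write
\begin{equation}\label{cond}
G_{\Omega^c}=\frac1m\ones\ones^\T G_{\Omega^c}
+\frac{\Pi r\,\hat a^\T}{1+\|\hat a\|_2^2}+\Pi Z\Sigma^{1/2},\qquad
\Pi=I_m-\frac1m\ones\ones^\T,
\end{equation}
where the first two terms are fixed and $Z\in\R^{m\times d}$ is standard Gaussian.
By (\ref{good}), $C^{-1}\|a\|_2\le\|\Sigma^{1/2}a\|_2\le\|a\|_2$ for all $a$.

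Let $g_j$, $j\in\Omega$, be the columns of $G_\Omega^{-1}$, and put
$$
\Lambda=\max_j\|\Sigma^{1/2}g_j\|_2,\qquad\omega_j=\Sigma^{1/2}g_j/\Lambda,\qquad
u^j=Gg_j/\Lambda.
$$
The $u^j$ form a basis of $\Ker(A)$. On $\Omega$, the vector $u^j$ equals $1/\Lambda$
at $j$ and vanishes elsewhere. By (\ref{good}), $\|g_j\|_2\ge1/(2\sqrt n)$, so
$1/\Lambda\le C\sqrt n$. Since $\ip{\ones}{u^j_{\Omega^c}}=-v_j/\Lambda$ and
$\|\Pi r\|_1\le2n$, (\ref{cond}) gives
\begin{equation}\label{uj}
u^j_{\Omega^c}=\mu^j+\Pi Z\omega_j,\qquad\mu^j\in\mathrm{span}\{\ones,r\},\qquad
\|\mu^j\|_1\le Cn,
\end{equation}
with $\mu^j$ fixed. Write $u,\mu,\omega$ for the vectors at an index attaining
$\Lambda$. Then $\|\omega\|_2=1\ge\|\omega_j\|_2$ for all $j$.

{\bf Step 3. A test vector.} Let $\eps=C_*n^{-1/4}$, with $C_*$ to be chosen. The
vector $\tilde u=\mu+Z\omega$ has independent $\mathcal N(\mu_i,1)$ entries. It
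differs from $u_{\Omega^c}$ by $\ones$ times an $\mathcal N(0,1/m)$ variable.
By (\ref{uj}), at least $m/2$ indices have $|\mu_i|\le C$. Let $S$ consist of those
among them with $\tilde u_i\in[2\eps,3\eps]$. W.h.p.\ $|S|\ge3q$, where
$q=\lceil c_1\eps n\rceil$, and
\begin{equation}\label{small}
\eps\le u_i\le4\eps,\quad\forall i\in S.
\end{equation}

Split the first $3q$ indices of $S$ into consecutive triples. On each triple choose
a unit vector orthogonal to $\ones$ and $r$, by a rule depending only on $S$ and $r$.
Given $S$, the entries $\tilde u_i$, $i\in S$, are independent, with densities at
most $2/\eps$ for large $n$. Each chosen vector has an entry of modulus at least
$1/\sqrt3$. Its inner product with $\tilde u$ therefore has modulus less than
$\eps/16$ with probability at most $\sqrt3/4<1/2$, independently over the triples.

Change the signs of the chosen vectors to make these inner products non-negative,
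and let $\zeta$ be their sum. Then $\zeta$ is supported in $S$ and orthogonal to
$\ones$ and $r$, with $\|\zeta\|_\infty\le1$ and $\|\zeta\|_2^2=q$. W.h.p.
\begin{equation}\label{corr}
\ip{\zeta}{u}=\ip{\zeta}{\tilde u}\ge q\eps/32\ge c_2C_*^2\sqrt n.
\end{equation}
By (\ref{uj}),
$$
\ip{\zeta}{u^j}-\ip{\omega_j}{\omega}\ip{\zeta}{u}
=\big\langle\zeta,Z(\omega_j-\ip{\omega_j}{\omega}\omega)\big\rangle.
$$
The vector $\zeta$ depends on $Z$ only through $Z\omega$. Given $Z\omega$, the
right-hand side is thus a centered Gaussian variable of variance at most
$q=O(n^{3/4})$. By a union bound, w.h.p.
\begin{equation}\label{cross}
\big|\ip{\zeta}{u^j}-\ip{\omega_j}{\omega}\ip{\zeta}{u}\big|\le\sqrt n,
\quad\forall j\in\Omega.
\end{equation}
Removing the conditioning, we find that (\ref{kashin}), (\ref{good}) and
(\ref{small})--(\ref{cross}) hold together w.h.p.

{\bf Step 4. The signal.} Fix $0<t_0<t_1$ with $w(t_0)\ge1/2$ and $w(t_1)=0$, and let
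$\kappa=t_0/(4\eps)$. Define
$$
\bx_i=\begin{cases}\kappa u_i&\mbox{if }i\in S,\\
t_1&\mbox{if }i\in\Omega^c\setminus S,\\0&\mbox{if }i\in\Omega.\end{cases}
$$
Then $\|\bx\|_1\le t_1n$, and $z^{(1)}=\bx$ by Step 1. The weights of the second
subproblem are at least $1/2$ on $S$, zero on $\Omega^c\setminus S$, and one on
$\Omega$. The feasible point $\bx-\kappa u$ has cost $\kappa/\Lambda$.

Write any minimizer as $z^{(2)}=\bx-\kappa h$ with $h=\sum_j\theta_ju^j$. Comparing
costs gives
$$
\frac{\|\theta\|_1}{\Lambda}+\frac12\|(u-h)_S\|_1\le\frac1\Lambda.
$$
Hence $\|\theta\|_1\le1$ and $\ip{\zeta}{u-h}\le2/\Lambda\le C\sqrt n$. By
(\ref{cross}),
$$
\ip{\zeta}{u}-C\sqrt n\le\ip{\zeta}{h}
\le\Big\|\sum_j\theta_j\omega_j\Big\|_2\ip{\zeta}{u}+\sqrt n.
$$
Choose $C_*$ with $c_2C_*^2\ge2(C+1)$. Then (\ref{corr}) forces
$\|\sum_j\theta_j\omega_j\|_2\ge1/2$. Now $h=Ga$ with
$\Sigma^{1/2}a=\sum_j\theta_j\omega_j$, so $\|a\|_2\ge1/2$. By (\ref{kashin}),
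$$
\|z^{(2)}-\bx\|_1\ge\frac{\kappa c_0n}{2}
\ge\frac{c_0t_0}{8C_*t_1}\,n^{1/4}\|\bx\|_1,
$$
as claimed.
\end{proof}

\begin{rmk}
The signals of this section can be made as compressible as one likes. In section 5.1,
append $s$ large entries that are measured directly. In Theorem \ref{gauss},
enlarge $s$ of the entries equal to $t_1$. Neither change affects the errors, and
$\sigma_s(\bx)$ stays at most the former value of $\|\bx\|_1$.
\end{rmk}

\section{Conclusions}
The iterative $\ell_1$ algorithm inherits the stability of basis pursuit at a cost
of at most a factor of two per step, whatever the metric and its scale. For the usual
non-convex metrics this cost is attained, while reweighted $\ell_1$ minimization can
lose an unbounded factor in a single step. These are worst-case statements, and they
do not by themselves explain success rates on random signals. We have not optimized
the powers $K^4$ and $n^{1/4}$, and we do not know whether IL$_1$ is stable uniformly
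in $k$ and $p$ for Gaussian matrices.

\end{document}
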